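\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}

\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tru}{\theta^\circ}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{Bootstrapped Social Learning Under Heterogeneous Interests: Two Topic Classes Are Safe,\\ Three Can Extinguish the Truth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider social learning in which every agent reports its belief on one hypothesis per round, drawn independently from its own fixed, full-support distribution. Listeners fill in the other entries from their own beliefs, following the bootstrapping rule of Kayaalp, Bordignon and Sayed. Put two hypotheses in the same class if all the topic distributions mention them in the same proportion. We prove that a family of topic distributions guarantees almost sure learning, for every true hypothesis, strongly connected network and globally identifiable model with finite divergences, if and only if there are at most two classes. With three or more classes, we construct a true hypothesis, a directed network and correctly specified likelihoods such that each agent would learn alone, and yet, from uniform priors, all beliefs in the truth decay exponentially with probability arbitrarily close to one. Two arbitrarily close topic distributions suffice. Under the memory-aware filling rule, the same construction extinguishes the truth with probability one from all positive priors. Finally, for bootstrapping with any number of classes, we show that almost surely the truth is either learned at an explicit rate or lost amid permanent disagreement.
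\end{abstract}

\begin{IEEEkeywords}
social learning, partial information sharing, heterogeneous interests, distributed hypothesis testing, stochastic persistence
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{ocial} learning describes how networked agents identify an unknown state by alternating between private Bayesian updates and averaging with their neighbors. Its central guarantee is that honest agents with correct models find the truth on every strongly connected network, provided that each wrong hypothesis can be refuted by someone \cite{jadbabaie,nedic,lalitha}.

People, however, talk about one thing at a time. Kayaalp, Bordignon and Sayed \cite{kbs} showed that the guarantee survives this restriction when the whole network follows a common random trend. In their model, agents announce their beliefs on the trending hypothesis and \emph{bootstrap}, which means that they substitute their own beliefs for the entries they did not hear. If every wrong hypothesis can trend, learning is asymptotically as fast as under full communication. Whatever the distribution of the trend, the belief in the truth stays away from zero. The first problem left open in \cite{kbs} is what happens when agents pick their own topics.

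This is the usual situation in a society. Among voters comparing three candidates, some bring up the first candidate a little more often, and others the third. We study the most benign version of it: interests are fixed and unrelated to beliefs, everybody discusses every hypothesis, and all reports are truthful. Since topic frequencies play no role in the limits found in \cite{kbs}, one might expect personal frequencies to be harmless too. We show that an arbitrarily small difference in interests can make a network reject the truth, and we determine exactly which differences are safe on all networks.\\

\noindent\textbf{Contributions.} Throughout, networks are strongly connected, models are correctly specified and globally identifiable with finite divergences, priors are positive, and topics are drawn independently from full-support laws.
\begin{itemize}
\item For bootstrapping, we prove that a family of topic laws guarantees learning for all networks, models and true hypotheses if and only if it splits the hypotheses into at most two classes (Corollary~\ref{cor:main}).
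\item Personal interests give each hypothesis its own centrality vector. Bootstrapping learns almost surely whenever at most two of these vectors are distinct (Theorem~\ref{th:two}).
\item Given three classes, we build a directed network and likelihoods under which a suitable true hypothesis dies out exponentially at all agents, although each of them would learn it in isolation (Theorem~\ref{th:ext}). For bootstrapping from uniform priors, the probability of this can be made arbitrarily close to one. For the memory-aware rule of \cite{cirillo}, it equals one from all positive priors.
\item For bootstrapping with any number of classes, only two outcomes are possible: learning at an explicit rate, or loss of the truth under permanent disagreement (Theorem~\ref{th:dich}).
\end{itemize}

\section{Related Work}

\noindent\textbf{Partial information sharing}: A single fixed topic, common to all agents, is studied in \cite{bms} with uniform filling and in \cite{cirillo} with memory-aware filling. Uniform filling can produce mislearning because it overwrites what agents know about the other hypotheses. The rules of \cite{cirillo,kbs} preserve that knowledge, and with a common topic they never reject the truth. The closest work is \cite{kbs}, from which we take the model and, in Lemma~\ref{lem:access}, a supermartingale. Theorem~\ref{th:ext} is consistent with the theorems of \cite{kbs}, and shows that they do not extend to personal topic laws. The work \cite{rao} considers uniformly drawn topics, possibly independent across agents, for a min-rule that also stores a private posterior. Other economical protocols compress beliefs \cite{toghani} or sample neighbors \cite{inan}.\\

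\noindent\textbf{Heterogeneity and disagreement}: With full belief sharing, learning is robust to the choice of aggregation rule \cite{molavi}, even when rules of bounded curvature vary across agents and over time \cite{oukaci}. In those works an agent applies the same rule to all hypotheses, whereas personal interests make the effective weights depend on the hypothesis. Lasting disagreement has been derived from stubborn agents \cite{acemoglu} and from heterogeneous logical relations between topics \cite{ye}. Our agents have neither feature.\\

\noindent\textbf{Methods}: The idea of computing the growth rate of a rare type under boundary invariant measures comes from stochastic persistence theory in ecology, see \cite{bs}. The compactness and boundedness assumptions of \cite{bs} fail here, so we prove what we need. The proof of Theorem~\ref{th:ext} uses the perturbed Lyapunov function method \cite{ky}. To first order, our network is a matrix-weighted consensus system \cite{trinh} that runs de Casteljau's algorithm for Bernstein polynomials \cite{farin}.\\

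\noindent\textbf{Notation.} Time is indexed by $i$ or $t$, and agents by $k$ or $\ell$. We write $\one$ for an all-ones vector, $e_\theta$ for a basis vector of $\mathbb{R}^H$, and $\ind$ for an indicator. Products, quotients and inequalities of vectors are entrywise. The symbol $\|x\|\triangleq\max_j x_j-\min_j x_j$ denotes the \emph{oscillation} of a vector. Ordinary norms carry a subscript.

\section{Preliminaries}

\subsection{Problem Setting}

There are $K\ge2$ agents and a set $\Theta=\{1,\dots,H\}$ of $H\ge 2$ hypotheses, one of which, $\tru$, is true. At time $i$, agent $k$ observes $\xi_{k,i}\sim L_k(\cdot|\tru)$. The observation vectors are i.i.d.\ over time, with arbitrary dependence across agents. Define
\begin{equation}
\lambda_{k,i}(\theta)\triangleq\log\frac{L_k(\xi_{k,i}|\theta)}{L_k(\xi_{k,i}|\tru)},\qquad D_k(\theta)\triangleq-\e\,\lambda_{k,i}(\theta),
\end{equation}
so that $D_k(\theta)$ is a Kullback--Leibler divergence. The belief of agent $k$ is a probability vector $\mu_{k,i}$ on $\Theta$.\\

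\noindent\textbf{Network topology:} Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, and the columns of $A=[a_{\ell k}]$ sum to one. As in \cite{kbs}, the graph is strongly connected and has at least one self-loop. Hence $A$ is primitive and has a Perron vector $v$, that is, a positive probability vector with $Av=v$.

\begin{assumption}[\textbf{Initial beliefs}]\label{as:init}
The initial beliefs $\mu_{k,0}$ are deterministic and have positive entries.
\end{assumption}

\begin{assumption}[\textbf{Global identifiability}]\label{as:id}
All $D_k(\theta)$ are finite, and $\max_kD_k(\theta)>0$ for every $\theta\ne\tru$.
\end{assumption}

Since $\e\, e^{\lambda_{k,i}(\theta)}\le1$, Assumption~\ref{as:id} makes all log-likelihood ratios integrable.

\begin{definition}[\textbf{Learning}]
The learning event is $\mathcal{L}\triangleq\{\mu_{k,i}(\tru)\to1\text{ for all }k\}$.
\end{definition}

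\subsection{Learning Under a Common Trend}

The following benchmark concerns the rule of the next section with $\gamma=0$, when all agents use the same topic.

\begin{proposition}[\textbf{Common trend \cite{kbs}}]\label{prop:kbs}
Let Assumptions~\ref{as:init} and~\ref{as:id} hold, and let the common topic be i.i.d.\ with law $\pi$, independently of the observations. Almost surely, $\liminf_i\mu_{k,i}(\tru)>0$ for all $k$, and for every $\theta\neq\tru$ with $\pi(\theta)>0$,
\begin{equation}\label{eq:classic}
\frac1i\log\frac{\mu_{k,i}(\theta)}{\mu_{k,i}(\tru)}\to-\sum_{\ell}v_\ell D_\ell(\theta).
\end{equation}
\end{proposition}

The rate \eqref{eq:classic} is also the rate under full belief sharing \cite{nedic,lalitha}.

\section{Social Learning Under Personal Interests}

\begin{assumption}[\textbf{Personal topics}]\label{as:top}
Each agent $k$ has a \emph{topic law} $\pi_k$, a probability vector on $\Theta$ with positive entries. The topics $\tau_{k,i}\sim\pi_k$ are independent across agents and time, and independent of the observations.
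\end{assumption}

In round $i$, agent $k$ first computes
\begin{equation}
\psi_{k,i}(\theta)\propto L_k(\xi_{k,i}|\theta)\,\mu_{k,i-1}(\theta).
\end{equation}
Each agent $\ell$ then announces its topic $\tau=\tau_{\ell,i}$ and the number $\psi_{\ell,i}(\tau)$. A listener $k$ completes this message to
\begin{equation}
\widehat\psi^{(k)}_{\ell,i}(\theta)\propto
\begin{cases}
\psi_{\ell,i}(\tau),&\theta=\tau,\\[2pt]
\psi_{k,i}(\theta)\Big(\dfrac{1-\psi_{\ell,i}(\tau)}{1-\psi_{k,i}(\tau)}\Big)^{\gamma},&\theta\ne\tau,
\end{cases}
\end{equation}
and sets $\mu_{k,i}\propto\prod_\ell(\widehat\psi^{(k)}_{\ell,i})^{a_{\ell k}}$. The choice $\gamma=0$ is \emph{bootstrapping} \cite{kbs}. The choice $\gamma=1$ is \emph{memory-aware filling} \cite{cirillo}, applied to each message. With $\varphi(q)\triangleq\log q-\gamma\log(1-q)$, the combination step reads
\begin{equation}\label{eq:rule}
\mu_{k,i}(\theta)\propto\psi_{k,i}(\theta)\exp\Big\{\sum_{\ell:\,\tau_{\ell,i}=\theta}a_{\ell k}\big[\varphi(\psi_{\ell,i}(\theta))-\varphi(\psi_{k,i}(\theta))\big]\Big\}.
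\end{equation}

Let $A_i(\theta)$ be the matrix with off-diagonal entries $a_{\ell k}\ind\{\tau_{\ell,i}=\theta\}$ whose columns sum to one. Its mean $\bar A(\theta)$ is primitive. We call the Perron vector $v(\theta)$ of $\bar A(\theta)$ the \emph{centrality of hypothesis $\theta$}. For example, if $A$ is symmetric, then $v_k(\theta)$ is proportional to $\pi_k(\theta)$.

\begin{definition}[\textbf{Topic classes}]
Let $\mathcal{P}$ be a nonempty family of positive topic laws. Two hypotheses $\theta,\theta'$ are in the same \emph{class} if $\pi(\theta)/\pi(\theta')$ has the same value for all $\pi\in\mathcal{P}$.
\end{definition}

If all agents have laws in $\mathcal P$ and $\theta,\theta'$ are in the same class, then $\bar A(\theta)-I$ and $\bar A(\theta')-I$ are proportional, and so $v(\theta)=v(\theta')$.

\section{Main Results}

\subsection{Learning or Extinction}

We begin with what holds for all topic laws. Let
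\begin{equation}
r(\theta)\triangleq\sum_\ell v_\ell(\theta)D_\ell(\theta),
\end{equation}
which is positive for $\theta\ne\tru$.

\begin{theorem}[\textbf{Dichotomy}]\label{th:dich}
Under bootstrapping and Assumptions~\ref{as:init}--\ref{as:top}, we have $\pr(\mathcal{L})>0$, and the following hold almost surely.
\begin{enumerate}
\item[(a)] On $\mathcal{L}$, $\frac1i\log\mu_{k,i}(\theta)\to-r(\theta)$ for all $k$ and all $\theta\ne\tru$.
\item[(b)] Off $\mathcal{L}$, $\min_k\mu_{k,i}(\tru)\to0$ and $\frac1t\sum_{i\le t}\max_k\mu_{k,i}(\tru)\to0$. Moreover,
\begin{equation}\label{eq:disagree}
\liminf_{t\to\infty}\frac1t\sum_{i\le t}\max_{k,\ell}\|\psi_{k,i}-\psi_{\ell,i}\|_1>0.
\end{equation}
\item[(c)] No agent's belief in a wrong hypothesis converges to one.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:dich}.
\end{proof}

A false consensus is therefore impossible. The truth can be lost only through an unending dispute among wrong hypotheses.

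\subsection{Truth Learning}

The next result says that such a dispute needs three different centralities.

\begin{theorem}[\textbf{Two centralities are safe}]\label{th:two}
Under bootstrapping and Assumptions~\ref{as:init}--\ref{as:top}, suppose that $\{v(\theta):\theta\in\Theta\}$ has at most two elements. Then $\pr(\mathcal{L})=1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:two}.
\end{proof}

The two centralities may be arbitrarily far apart. The theorem covers all binary problems. It also covers any problem with two groups of hypotheses in which agents differ only in how they divide their attention between the groups.

\subsection{Extinction of the Truth}\label{sec:ext}

Let $\pi^1,\dots,\pi^J$ be positive topic laws. We call $\tru$ \emph{intermediate} if some real combination $\sum_j\omega_j\pi^j$ is zero at $\tru$, negative at some $\theta_-$, and positive at some $\theta_+$. Scale the coefficients so that $|\omega_j|<1$, and put
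\begin{equation}
\alpha_j\triangleq\frac{1-\omega_j}{4J},\qquad \beta_j\triangleq\frac{1+\omega_j}{4J},\qquad
\sigma\triangleq\sum_j(\alpha_j+\beta_j)\pi^j,\qquad b\triangleq\frac{\sum_j\beta_j\pi^j}{\sigma}.
\end{equation}
Then $\sum_j(\alpha_j+\beta_j)=\frac12$ and $b_{\theta_-}<b_{\tru}=\frac12<b_{\theta_+}$.

A \emph{test for $\theta\neq\tru$} is a likelihood family in which $\theta$ is the only hypothesis whose likelihood differs from that of $\tru$, and whose log-likelihood ratio is square integrable under $\tru$. An example is a unit-variance Gaussian observation with mean one under $\theta$ and mean zero otherwise. Fix any test for each $\theta\neq\tru$, and let $D^\star_\theta>0$ be its divergence.\\

\noindent\textbf{The network.} Given an integer $n\ge1$ and a small $\varepsilon>0$, the network consists of the following agents. Every agent keeps its unassigned weight for itself.
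\begin{itemize}
\item A \emph{hub}, labeled $0$, with law $\pi^1$.
\item For each $\theta\ne\tru$, a \emph{sensor} with law $\pi^1$, which observes the test for $\theta$ and gives weight $\frac12$ to the hub.
\item For each $j$, a \emph{repeater} with law $\pi^j$, which gives weight $\frac12$ to the hub.
\item A triangular \emph{board} of agents $(h,m,j)$ with law $\pi^j$, where $0\le h\le n$, $0\le m\le n-h$ and $1\le j\le J$.
\end{itemize}
The remaining weights are as follows, for every $j'$ and every $\theta\neq\tru$.
\begin{itemize}
\item Agent $(0,m,j)$ gives weight $\alpha_{j'}+\beta_{j'}$ to repeater $j'$, and weight $\varepsilon(m/n-b_\theta)^2/(2D_\theta^\star)$ to the sensor for $\theta$.
\item For $h\geq1$, agent $(h,m,j)$ gives weight $\alpha_{j'}$ to $(h-1,m,j')$ and weight $\beta_{j'}$ to $(h-1,m+1,j')$.
\item The hub gives weight $\varepsilon(\alpha_{j'}+\beta_{j'})$ to $(n,0,j')$.
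\end{itemize}
The graph is strongly connected and does not depend on $\varepsilon$. Apart from the tests, each agent may observe an \emph{extra signal}, which adds to its log-likelihood ratios a vector $\lambda'$ with $\e\|\lambda'\|_\infty^2\le\varepsilon^6$. Independent Gaussian signals with small, distinct means qualify. With them, every agent in isolation would learn the true hypothesis, whichever one it is.

\begin{theorem}[\textbf{Extinction}]\label{th:ext}
Let $\tru$ be intermediate for $\pi^1,\dots,\pi^J$. Fix the tests and a number $c\in(0,1/H]$. There are an integer $n$ and constants $\kappa,C,\varepsilon_0>0$ with the following property. For all $0<\varepsilon\le\varepsilon_0$ and all extra signals, on the network above and under Assumption~\ref{as:top}, the event
\begin{equation}\label{eq:extinct}
\limsup_{i\to\infty}\frac1i\log\mu_{k,i}(\tru)\le-\kappa\varepsilon^2\quad\text{for every agent }k
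\end{equation}
has
\begin{enumerate}
\item[(a)] probability at least $1-C\sqrt\varepsilon$ under bootstrapping, whenever all entries of the initial beliefs are at least $c$;
\item[(b)] probability one under memory-aware filling, for all positive initial beliefs.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:ext}.
\end{proof}

Uniform priors correspond to $c=1/H$. The weights are constant in time, and \eqref{eq:extinct} concerns the infinite horizon at fixed $\varepsilon$. By Theorem~\ref{th:dich}, the probability in (a) cannot equal one.

\subsection{The Safe Families of Interests}

\begin{corollary}[\textbf{Classification}]\label{cor:main}
For a nonempty family $\mathcal{P}$ of positive topic laws, the following are equivalent.
\begin{enumerate}
\item[(i)] Bootstrapping gives $\pr(\mathcal{L})=1$ for every true hypothesis, every strongly connected network with laws in $\mathcal{P}$, and every model satisfying Assumptions~\ref{as:init}--\ref{as:top}.
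\item[(ii)] The family $\mathcal{P}$ has at most two topic classes.
\end{enumerate}
If (ii) fails, then some hypothesis is intermediate for finitely many laws in $\mathcal{P}$, and Theorem~\ref{th:ext} applies to it.
\end{corollary}
\begin{proof}
Centralities are constant on classes, so (ii) implies (i) by Theorem~\ref{th:two}. Suppose now that three hypotheses lie in different classes, and fix $\pi^1\in\mathcal{P}$. For these three hypotheses, the linear functionals $f\mapsto f(\theta)/\pi^1(\theta)$ on the span of $\mathcal{P}$ are distinct. A real vector space is not a union of three proper subspaces, so they take three distinct values at some $f$. Subtracting a suitable multiple of $\pi^1$ from $f$ makes the middle value zero. The corresponding hypothesis is intermediate, and Theorem~\ref{th:ext}(a) shows that (i) fails.
\end{proof}

For $H\ge3$, a generic pair of laws has $H$ classes and is therefore unsafe. If $\mathcal{P}$ contains three linearly independent laws, then \emph{every} hypothesis is intermediate. Indeed, some nonzero combination of the three vanishes at that hypothesis and has entries summing to zero.

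\section{An Illustrative Example}

Let $\Theta=\{1,2,3\}$, $\tru=2$, and
\begin{equation}
\pi^1=\big(\tfrac13+\delta,\ \tfrac13,\ \tfrac13-\delta\big),\qquad\pi^2=\big(\tfrac13-\delta,\ \tfrac13,\ \tfrac13+\delta\big),\qquad 0<\delta<\tfrac13.
\end{equation}
All agents discuss the truth equally often. With $\omega=(-\frac12,\frac12)$ we get $b=(\frac12-\varrho,\frac12,\frac12+\varrho)$, where $\varrho=3\delta/4$. Theorem~\ref{th:ext} applies for every $\delta$. By \eqref{eq:n} below, $O(\delta^{-4})$ agents suffice for uniform priors.

The following first-order calculation is meant only to explain the mechanism. Suppose that the hub's belief is close to $(\frac12,0,\frac12)$, and measure mean deviations from its log-belief in units of $6\varepsilon$. An agent of row zero at position $m/n=\frac12+s$ receives evidence $(s+\varrho)^2$ against hypothesis~1 and $(s-\varrho)^2$ against hypothesis~3. After normalization, its deviation is
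\begin{equation}
(-2s\varrho,\ \ s^2+\varrho^2,\ \ 2s\varrho).
\end{equation}
The truth gains everywhere, while the left half of the row leans toward 1 and the right half toward 3.

An agent in a higher row hears about hypothesis~1 slightly more often from its left, and about hypothesis~3 slightly more often from its right. Each wrong hypothesis is thus reported mainly by those who favor it, and both are inflated by $2\varrho^2/n$. Normalization subtracts this amount from all entries, including the truth. After $n$ rows, the deviation at the truth is
\begin{equation}
\frac1{4n}+\varrho^2-2\varrho^2,
\end{equation}
where $1/(4n)$ is the binomial mean of $s^2$. For large $n$ this is negative. Evidence against the wrong hypotheses therefore returns to the hub as evidence against the true one.

\section{Conclusion}

Under bootstrapping, fixed personal interests preserve the universal guarantee of social learning exactly when they create at most two topic classes. What decides this is the pattern of the differences between agents, however small those differences are.

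Three questions remain. The networks of Theorem~\ref{th:ext} are directed and specially designed, and we do not classify the safe families for symmetric combination matrices. We do not decide learning for an arbitrary given network with three or more centralities. Finally, Theorems~\ref{th:dich} and~\ref{th:two} concern bootstrapping only, and we do not know whether two classes are safe for memory-aware filling.

\appendices

\section{Proof of Theorem~\ref{th:dich}}\label{ap:dich}

Let $x_i(\theta)$, $y_i(\theta)$, $\lambda_i(\theta)$ and $D(\theta)$ be the vectors in $\mathbb{R}^K$ with entries $\log\mu_{k,i}(\theta)$, $\log\psi_{k,i}(\theta)$, $\lambda_{k,i}(\theta)$ and $D_k(\theta)$. For $\gamma=0$, the updates are
\begin{equation}\label{eq:rec}
y_i(\theta)=x_{i-1}(\theta)+\lambda_i(\theta)+z_i',\qquad x_i(\theta)=A_i(\theta)^\T y_i(\theta)+z_i''.
\end{equation}
The normalizers do not depend on $\theta$:
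\begin{equation}
z'_{k,i}=-\log\sum_\theta\mu_{k,i-1}(\theta)e^{\lambda_{k,i}(\theta)},\qquad
z''_{k,i}=-\log Z_{k,i},\qquad Z_{k,i}=\sum_\theta\exp[A_i(\theta)^\T y_i(\theta)]_k.
\end{equation}
The variables $\Lambda_i\triangleq\max_{k,\theta}|\lambda_{k,i}(\theta)|$ are i.i.d.\ and integrable. Each term of $Z_{k,i}$ is a geometric mean of the numbers $\psi_{\ell,i}(\theta)$. Hence
\begin{gather}
|z'_{k,i}|\le\Lambda_i,\qquad z'_{k,i}=\log\psi_{k,i}(\tru)-\log\mu_{k,i-1}(\tru),\label{eq:z1}\\
\min_\ell\psi_{\ell,i}(\tru)\le Z_{k,i}\le 1+(H-1)\max_\ell\big(1-\psi_{\ell,i}(\tru)\big)\le H.\label{eq:z2}
\end{gather}
Fix $i_0$ and $a_0>0$ such that all entries of $A^{i_0}$ are at least $a_0$. Let $q_\theta>0$ be the probability that all agents announce $\theta$ in $i_0$ given consecutive rounds. The general facts used below are collected in Appendix~\ref{ap:aux}.

\subsection{The Learning Rate}

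\begin{lemma}\label{lem:lin}
Let $\zeta_0(\theta)=0$ and $\zeta_i(\theta)=A_i(\theta)^\T(\zeta_{i-1}(\theta)+\lambda_i(\theta))$. Then $\zeta_i(\theta)/i\to-r(\theta)\one$ almost surely.
\end{lemma}
\begin{proof}
Omit $\theta$, and let $\zeta_{s,t}=\sum_{j=s+1}^t(A_j\cdots A_t)^\T\lambda_j$. Then $\zeta_t=\zeta_{0,t}=(A_{s+1}\cdots A_t)^\T\zeta_{0,s}+\zeta_{s,t}$. The largest entry is therefore subadditive, and the smallest is superadditive. By Kingman's theorem, both converge to constants after division by $t$, almost surely and in $L^1$.

No $A_j^\T$ increases the oscillation, and $(A^{i_0})^\T$ contracts it by a factor $1-a_0$. Since topics and observations are independent,
\[
\e\|\zeta_t\|\le\e\|\lambda_1\|\sum_{m\ge0}(1-q_\theta a_0)^{\lfloor m/i_0\rfloor}<\infty.
\]
The two constants thus coincide. Their value follows from $\e\zeta_t/t=-\frac1t\sum_{m=1}^t(\bar A^m)^\T D\to-r\one$.
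\end{proof}

Fix $\delta>0$. On $\mathcal{L}$, eventually $1-\mu_{k,i-1}(\tru)\le\delta\mu_{k,i-1}(\tru)$ for all $k$. Then $-\log\mu_{k,i-1}(\tru)$ and $-\log\psi_{k,i}(\tru)$ are both at most $\log(1+\delta e^{\Lambda_i})$. By \eqref{eq:z1}, \eqref{eq:z2} and the strong law,
\[
\limsup_t\frac1t\sum_{i\le t}\big(\|z_i'\|_\infty+\|z_i''\|_\infty\big)\le H\,\e\log(1+\delta e^{\Lambda_1}).
\]
The right side vanishes as $\delta\to0$, by dominated convergence. Iterating \eqref{eq:rec} gives $x_i(\theta)=\zeta_i(\theta)+o(i)$ on $\mathcal{L}$. This proves (a).

\subsection{Accessibility of the Truth}

\begin{lemma}\label{lem:access}
For each $c\in(0,1)$ there is $p_c>0$ such that $\pr(\mathcal{L})\ge p_c$ for all positive initial beliefs with $\min_k\mu_{k,0}(\tru)\ge c$.
\end{lemma}
\begin{proof}
\emph{Step 1: beliefs near the truth.} Let $\delta=\frac14\min_{\theta\ne\tru}r(\theta)$. By Lemma~\ref{lem:lin} and $\Lambda_i/i\to0$, there is $R>0$ such that the following event has probability at least $\frac12$: for all $i\ge1$ and $\theta\ne\tru$, all entries of $\zeta_{i-1}(\theta)+\lambda_i(\theta)$, and hence of $\zeta_i(\theta)$, are at most $R-3\delta i$. Choose $\epsilon>0$ with $H\epsilon e^R\le1-e^{-\delta}$, and suppose that all initial beliefs in wrong hypotheses are at most $\epsilon$. We claim that on this event
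\begin{equation}\label{eq:trap}
x_i(\theta)\le\zeta_i(\theta)+(\log\epsilon+2\delta i)\one\qquad(i\ge0,\ \theta\ne\tru).
\end{equation}
If \eqref{eq:trap} holds at $i-1$, then $\mu_{k,i-1}(\tru)\ge e^{-\delta}$ for all $k$, so $z'_{k,i}\le\delta$. It follows that $\psi_{k,i}(\theta)\le\epsilon e^R$ for wrong $\theta$. Hence $\psi_{k,i}(\tru)\ge e^{-\delta}$ and $z''_{k,i}\le\delta$. This gives \eqref{eq:trap} at $i$. Since \eqref{eq:trap} implies learning, $\pr(\mathcal{L})\ge\frac12$ from such initial beliefs.

\emph{Step 2: reaching such beliefs.} Consider the process in which all agents announce the same topic, cycling deterministically through $\Theta$. The actual topics follow this schedule up to any given time with positive probability, independently of the observations. It therefore suffices to find $t$, depending on the initial beliefs only through $c$, such that in the scheduled process all wrong beliefs at time $t$ are at most $\epsilon$ with probability at least $\frac12$.

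We use the supermartingale of \cite{kbs}. With common topic $\tau$, we have $Z_{k,i}\le1-\psi_{k,i}(\tau)+\sum_\ell a_{\ell k}\psi_{\ell,i}(\tau)$, so $v^\T z''_i\ge\sum_kv_k(1-Z_{k,i})\ge0$. By Jensen's inequality, $z'_{k,i}$ has nonnegative mean given the past. Thus
\[
-v^\T x_0(\tru),\ -v^\T y_1(\tru),\ -v^\T x_1(\tru),\ \dots
\]
is a nonnegative supermartingale that starts at or below $\log(1/c)$. With probability at least $\frac34$,
\begin{equation}\label{eq:ville}
\sup_i\|y_i(\tru)\|_\infty\le4\log(1/c)/\min_kv_k.
\end{equation}
For $\theta\neq\tru$, let $u_i=x_i(\theta)-x_i(\tru)$ and $\Phi_j=A_j(\theta)\cdots A_t(\theta)$, with $\Phi_{t+1}=I$. By \eqref{eq:rec},
\[
u_t=\Phi_1^\T u_0+\sum_{j\le t}\Phi_j^\T\lambda_j(\theta)+\sum_{j\le t}\big[(A_j(\theta)-A_j(\tru))\Phi_{j+1}\big]^\T y_j(\tru).
\]
Under the schedule, each factor is $A$ or $I$. So $\Phi_j-v\one^\T$ decays geometrically in $t-j$, and $(A_j(\theta)-A_j(\tru))v=0$. The first term is at most $\log(1/c)\one$. On \eqref{eq:ville}, the last sum is bounded uniformly in $t$ and in the initial beliefs. The middle sum equals $\one\sum_{j\le t}v^\T\lambda_j(\theta)$ up to a term bounded in $L^1$, so its entries tend to $-\infty$ in probability. A sufficiently large $t$ has the required property.
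\end{proof}

In particular, $\pr(\mathcal{L})>0$. The beliefs form a Markov chain, and by L\'evy's zero--one law the conditional probability of $\mathcal{L}$ given the first $i$ rounds tends to zero off $\mathcal{L}$. Lemma~\ref{lem:access} then implies
\begin{equation}\label{eq:minzero}
\min_k\mu_{k,i}(\tru)\to0\quad\text{almost surely off }\mathcal{L}.
\end{equation}

\subsection{Occupation Measures}

We extend the chain to states in which some hypotheses have zero mass. A \emph{state} is a pair $s=(p,d)$, where $p$ is a probability vector on $\Theta$, possibly with zero entries. The offsets $d(\theta)\in\mathbb{R}^K$ satisfy $d_1(\theta)=0$, and each $\mu_k(\theta)\triangleq p(\theta)e^{d_k(\theta)}$ sums to one over $\theta$. States form a closed subset of a Euclidean space, and the function $\|d\|\triangleq\max_\theta\|d(\theta)\|$ has compact sublevel sets.

Given fresh variables $\lambda$ and $A(\theta)$, define $z'$ as before and set
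\begin{gather}
\tilde y(\theta)=d(\theta)+\lambda(\theta)+z',\qquad z''_k=-\log\sum_\theta p(\theta)\exp[A(\theta)^\T\tilde y(\theta)]_k,\notag\\
\Delta(\theta)=\lambda(\theta)+z'+z''+(A(\theta)-I)^\T\tilde y(\theta).\label{eq:Delta}
\end{gather}
The next state is $p^+(\theta)=p(\theta)e^{\Delta_1(\theta)}$, $d^+(\theta)=d(\theta)+\Delta(\theta)-\Delta_1(\theta)\one$. The intermediate beliefs are $\psi_k(\theta)=p(\theta)e^{\tilde y_k(\theta)}$.

Wherever $p(\theta)>0$, this is the recursion \eqref{eq:rec}, and $\Delta(\theta)$ is the increment of $x(\theta)$. The transition is continuous in $s$ and preserves the support of $p$. All terms in \eqref{eq:Delta} are bounded by a constant times $\|d\|+\Lambda$. Define
\begin{equation}
g\triangleq\min_k\big(d_k(\tru)+\Delta_k(\tru)\big)-\min_kd_k(\tru).
\end{equation}
Along the actual trajectory $s_0,s_1,\dots$, this is the increment of $\min_k\log\mu_{k,i}(\tru)$. Let $\nu_t$ be the empirical measure of $s_0,\dots,s_{t-1}$, and write $\e_\nu$ for the expectation over one step started from $\nu$.

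\begin{lemma}\label{lem:occ}
Almost surely, $(\nu_t)$ is tight, and every weak limit point $\nu$ is invariant and satisfies $\e_\nu\|d\|<\infty$ and $\e_\nu g\le0$.
\end{lemma}
\begin{proof}
Fix $\theta$. Let $m_i=\min_k\log\mu_{k,i}(\theta)\le0$ and $W_i=2\Lambda_i+\log H$. By \eqref{eq:rec}--\eqref{eq:z2},
\[
x_i(\theta)\ge A_i(\theta)^\T x_{i-1}(\theta)-W_i\one.
\]
So the numbers $m_i-m_{i-1}+W_i$ are nonnegative, and their sum over $i\le t$ is at most $-m_0+\sum_{i\le t}W_i$.

Let $G_i$ be the event that all agents announce $\theta$ in rounds $i+1,\dots,i+i_0$. On $G_i$, the sum of these numbers over those rounds is at least $a_0\|x_i(\theta)\|$. Each round belongs to at most $i_0$ such windows, and therefore
\[
\limsup_t\frac1t\sum_{i<t}\ind\{G_i\}\|x_i(\theta)\|\le\frac{i_0\,\e W_1}{a_0}.
\]
For an integer $R$, the variables $(\ind\{G_i\}-q_\theta)\min(\|x_i(\theta)\|,R)$ are bounded martingale differences along each residue class modulo $i_0$. Their averages vanish, so for all $R$,
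\[
\limsup_t\frac1t\sum_{i<t}\min(\|x_i(\theta)\|,R)\le\frac{i_0\,\e W_1}{a_0q_\theta}.
\]
Since $\|x(\theta)\|=\|d(\theta)\|$, this gives tightness and the moment bound.

For continuous, compactly supported $f$, the averages of $f(s_{i+1})-\e[f(s_{i+1})|s_i]$ vanish almost surely, and the conditional expectation is a bounded continuous function of $s_i$. A countable dense family of such $f$ gives invariance.

Finally, take $\theta=\tru$. The successive values $g_i$ of $g$ satisfy $\sum_{i\le t}g_i\le-m_0$ and $g_i\ge[g_i]_R-(W_i-R)^+$, where $[\cdot]_R$ clips to $[-R,R]$. The martingale argument applied to $[g_i]_R$ gives $\e_\nu[g]_R\le\e(W_1-R)^+$. Let $R\to\infty$.
\end{proof}

\subsection{Growth of the Truth When It Is Rare}

Under an ergodic invariant measure, the support $\mathcal{S}$ of $p$ is almost surely constant. Call such a measure a \emph{boundary regime} if $\e_\nu\|d\|<\infty$ and $\tru\notin\mathcal{S}$. Call it \emph{unanimous} if $\psi_1=\dots=\psi_K$ almost surely.

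\begin{lemma}\label{lem:regime}
Let $\nu$ be a boundary regime, and let $\bar z=\e_\nu(z'+z'')$. Then
\begin{equation}\label{eq:growth}
\e_\nu g=v(\tru)^\T\bar z,\qquad v(\theta)^\T\bar z=r(\theta)\quad\text{for }\theta\in\mathcal{S}.
\end{equation}
If $\nu$ is unanimous, then $\e_\nu g>0$.
\end{lemma}
\begin{proof}
The topics are independent of $(s,\lambda)$, and $\bar A(\theta)v(\theta)=v(\theta)$. Thus
\begin{equation}\label{eq:meanzero}
\e\big[v(\theta)^\T(A(\theta)-I)^\T\tilde y(\theta)\,\big|\,s,\lambda\big]=0,
\end{equation}
and $\e_\nu\, v(\theta)^\T\Delta(\theta)=v(\theta)^\T\bar z-r(\theta)$ for all $\theta$, where $r(\tru)=0$.

The difference $g-v(\tru)^\T\Delta(\tru)$ is the increment of the integrable state function $\min_kd_k(\tru)-v(\tru)^\T d(\tru)$, so it has mean zero. For $\theta\in\mathcal{S}$, the variable $v(\theta)^\T\Delta(\theta)$ is the increment of the finite state function $v(\theta)^\T x(\theta)$, so it has mean zero by Lemma~\ref{lem:stat}. This proves \eqref{eq:growth}.

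If $\nu$ is unanimous, then $z''=0$ and the combination step changes no belief. For $\theta,\theta'\in\mathcal{S}$, the increment of $\log(\mu_k(\theta)/\mu_k(\theta'))$ is then $\lambda_k(\theta)-\lambda_k(\theta')$, which is independent of the state. It vanishes by Lemma~\ref{lem:stat}. Hence $z'=-\lambda(\theta)$ for any $\theta\in\mathcal{S}$, and $\e_\nu g=v(\tru)^\T D(\theta)>0$.
\end{proof}

We can now finish the proof. Off $\mathcal{L}$, \eqref{eq:minzero} shows that $\min_k\mu_k(\tru)=0$ almost surely under every limit point $\nu$. The offsets are finite, so $\mu_k(\tru)=0$ for all $k$ under $\nu$. This gives the time average in (b). By Lemma~\ref{lem:occ} and the ergodic decomposition,
\begin{equation}\label{eq:key}
\text{almost surely off $\mathcal{L}$, every limit point $\nu$ is a mixture of boundary regimes, and $\e_\nu g\le0$.}
\end{equation}
If \eqref{eq:disagree} failed, the martingale argument of Lemma~\ref{lem:occ} would give a limit point with $\e_\nu\max_{k,\ell}\|\psi_k-\psi_\ell\|_1=0$. If some $\mu_{k,i}(\theta)$ with $\theta\neq\tru$ tended to one, every limit point would be carried by states with $p=e_\theta$. In both cases almost all regimes in the mixture would be unanimous, and Lemma~\ref{lem:regime} would contradict \eqref{eq:key}. This proves (b) and (c). \hfill$\blacksquare$

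\section{Proof of Theorem~\ref{th:two}}\label{ap:two}

Limit points exist by Lemma~\ref{lem:occ}. In view of \eqref{eq:key}, it suffices to show that $\e_\nu g>0$ for every boundary regime $\nu$. If some $\theta\in\mathcal{S}$ has $v(\theta)=v(\tru)$, then \eqref{eq:growth} gives $\e_\nu g=r(\theta)>0$.

Otherwise, all hypotheses in $\mathcal{S}$ have the same centrality $\hat v$. We show that $\nu$ is unanimous. This is clear if $|\mathcal{S}|=1$. For distinct $\theta,\theta'\in\mathcal{S}$, the normalizers cancel in the increment of $\hat v^\T(x(\theta)-x(\theta'))$, which equals
\begin{equation}\label{eq:incr}
\hat v^\T\big(\lambda(\theta)-\lambda(\theta')\big)+\sum_\ell\Big(\ind\{\tau_\ell=\theta\}f_\ell(\theta)-\ind\{\tau_\ell=\theta'\}f_\ell(\theta')\Big),
\end{equation}
where
\[
f_\ell(\theta)\triangleq\sum_k\hat v_ka_{\ell k}\big(\tilde y_\ell(\theta)-\tilde y_k(\theta)\big).
\]
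By \eqref{eq:meanzero}, the mean of \eqref{eq:incr} given the state is constant. By Lemma~\ref{lem:stat}, \eqref{eq:incr} vanishes almost surely.

Every assignment of topics has positive probability and is independent of $(s,\lambda)$. So for almost every $(s,\lambda)$, \eqref{eq:incr} vanishes for all assignments. Compare the assignment in which everybody announces $\tru$ with the one in which only agent $\ell$ switches to $\theta$. This gives $f_\ell(\theta)=0$ for every $\ell$.

If $\ell$ maximizes $\tilde y_\ell(\theta)$, then $f_\ell(\theta)=0$ forces every listener of $\ell$ to be a maximizer too. By strong connectivity, $\tilde y(\theta)$ is a constant vector. This holds for every $\theta\in\mathcal{S}$, so $\nu$ is unanimous, and Lemma~\ref{lem:regime} applies. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:ext}}\label{ap:ext}

We first show that the repeaters and the board stay within order $\varepsilon$ of the hub. We then compute the drift of the hub, and finally control the errors over the infinite horizon. Notation introduced in the preceding appendices is not used here.

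\subsection{Coordinates and Constants}

We regard log-beliefs as elements of $\mathbb{X}=\mathbb{R}^H/\mathbb{R}\one$, on which the oscillation is a norm. For $x\in\mathbb{X}$, let $p(x)\propto e^x$ be the corresponding belief, and let
\[
F_\theta(x)\triangleq\varphi(p_\theta(x))=x_\theta-(1-\gamma)\log\sum_{\theta'}e^{x_{\theta'}}-\gamma\log\sum_{\theta'\ne\theta}e^{x_{\theta'}}.
\]
The first two directional derivatives of a log-sum-exp function are a mean and a variance. Hence, for all $x,y$ and with $p=p(x)$,
\begin{gather}
y_\theta-\big[F_\theta(x+y)-F_\theta(x)\big]\in[\min y,\max y],\label{eq:F1}\\
\big|F_\theta(x+y)-F_\theta(x)-(1-p_\theta)^{-\gamma}(y_\theta-p^\T y)\big|\le\|y\|^2.\label{eq:F2}
\end{gather}
In particular, each $F_\theta$ is $1$-Lipschitz. By \eqref{eq:rule}, the variables $X_{k,i}\triangleq\log\psi_{k,i}\in\mathbb{X}$ satisfy
\begin{equation}\label{eq:X}
X_{k,i+1}=X_{k,i}+\sum_{\ell\ne k}a_{\ell k}\big[F_{\tau_{\ell,i}}(X_{\ell,i})-F_{\tau_{\ell,i}}(X_{k,i})\big]e_{\tau_{\ell,i}}+\lambda_{k,i+1}.
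\end{equation}
Let $\mathcal{G}_i$ be generated by the observations up to time $i$ and the topics up to time $i-1$.

Choose $q_-,q_+>0$ with $q_-+q_+=1$ and $q_-b_{\theta_-}+q_+b_{\theta_+}=\frac12$. Our Lyapunov function is the linear functional
\begin{equation}
V(x)\triangleq x_{\tru}-q_-x_{\theta_-}-q_+x_{\theta_+}.
\end{equation}
It satisfies $|V(x)|\le\|x\|$ and
\begin{equation}\label{eq:V}
V(\one)=V(b)=0,\qquad V(b^2)=-\Gamma,\qquad\text{where }\Gamma\triangleq\big(\tfrac12-b_{\theta_-}\big)\big(b_{\theta_+}-\tfrac12\big)>0.
\end{equation}
Set
\begin{equation}\label{eq:n}
\bar V=\log\frac1c+3,\qquad c_0=\Big(1+e^{\bar V}\,\frac{\max\sigma}{\min\sigma}\Big)^{-1},\qquad n=\Big\lceil\frac1{2c_0\Gamma}\Big\rceil,\qquad\kappa=\frac{c_0\Gamma}4.
\end{equation}
The graph is now fixed. Below, $C$ and the constants in $O(\cdot)$ depend on the laws, the coefficients $\omega_j$, the tests and $c$. They do not depend on $\varepsilon\le1$, the extra signals, the time or the beliefs.

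\subsection{Tracking the Hub}

Let $\eta_k=\varepsilon$ for sensors and $\eta_k=1$ for all other agents. Define
\[
Y_{k,i}=\eta_k(X_{k,i}-X_{0,i}),\qquad N_i=\sum_{k\ne0}\|Y_{k,i}\|,\qquad\Xi_i=\sum_k\eta_k\|\lambda_{k,i+1}\|,
\]
and $\mathcal{E}_i=(N_i+N_{i+1}+\Xi_i+\varepsilon)^2$. We have $\e\,\Xi_i^2\le C\varepsilon^2$. Sensors are heard with weight $O(\varepsilon)$, so \eqref{eq:X} gives
\begin{equation}\label{eq:step}
\|X_{0,i+1}-X_{0,i}\|\le\varepsilon N_i+\|\lambda_{0,i+1}\|,\qquad N_{i+1}\le C(N_i+\Xi_i).
\end{equation}

\begin{lemma}\label{lem:track}
For small $\varepsilon$, we have $\mathcal{E}_i\le S_{\lceil i/H\rceil}+R_i$ for nonnegative sequences $S$ and $R$, where $S$ is stationary and ergodic, $\e S_1\le C\varepsilon^2$, and $\sum_i\e R_i\le C\,\e N_1^2$.
\end{lemma}
\begin{proof}
Number the agents other than the hub in the order sensors, repeaters, row $0$, \dots, row $n$. Each listens only to itself, the hub and earlier agents. Excluding its self-loop and the links from sensors, each has incoming links of total weight $\frac12$. Call these its main links.

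\emph{Step 1: a frozen hub.} Consider a block of $H$ rounds that starts at time $t$, and put $\bar x=X_{0,t}$. For an agent $k\neq0$, define on $\mathbb{R}^H$
\[
T_i(y)=y-\sum_\theta\vartheta_{i,\theta}\big[F_\theta(\bar x+y)-F_\theta(\bar x)\big]e_\theta,
\]
where $\vartheta_{i,\theta}$ is the total weight of its main links that carry topic $\theta$ in round $i$. This map is $\frac32$-Lipschitz for the oscillation. By \eqref{eq:F1}, the entries of $T_i(y)$ lie in $[\min y,\max y]$.

Call the block a \emph{sweep} if all agents announce $\theta$ in its $\theta$-th round, for $\theta=1,\dots,H$. We claim that in a sweep, $T_{t+H-1}\circ\dots\circ T_t$ reduces the oscillation of every vector by a factor $\frac34$.

Let $[m,M]$ be the initial range of the vector. Entry $\theta$ changes exactly once, from $y_\theta$ to $(y_\theta+y'_\theta)/2$, where $y'_\theta\in[m,M]$ is the left side of \eqref{eq:F1}. Let $l_\theta$ be the value of $\log\sum_{\theta'}p_{\theta'}(\bar x)e^{y_{\theta'}}$ just before this change. Then $y_\theta-l_\theta=\log p_\theta(\bar x+y)-\log p_\theta(\bar x)$. Since $\varphi-\log$ is nondecreasing, $l_\theta$ lies between $y_\theta$ and $y'_\theta$. The new entry therefore lies in
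\[
\big[(m+l_\theta)/2,\ (M+l_\theta)/2\big].
\]
Each entry moves once, by at most $(M-m)/2$, so $|l_\theta-l_{\theta'}|\le(M-m)/2$. Any two final entries thus differ by at most $\frac34(M-m)$, as claimed.

\emph{Step 2: the actual dynamics.} Let $\rho=\frac34$ if the block is a sweep and $\rho=1$ otherwise. Let $\bar\Xi$ be the sum of $\Xi_i$ over the block. By \eqref{eq:step}, for $t\le i\le t+H$,
\begin{equation}\label{eq:block}
N_i\le C(N_t+\bar\Xi),\qquad\|X_{0,i}-\bar x\|\le C(\varepsilon N_t+\bar\Xi).
\end{equation}
By \eqref{eq:X}, in each round of the block,
\[
\eta_k\big\|X_{k,i+1}-\bar x-T_i(X_{k,i}-\bar x)\big\|\le C\Big(\sum_{0<\ell<k}\|Y_{\ell,i}\|+\varepsilon N_t+\bar\Xi\Big).
\]
Induction on $k$ bounds $\|Y_{k,i}\|$ throughout the block by $C(\sum_{0<\ell\le k}\|Y_{\ell,t}\|+\varepsilon N_t+\bar\Xi)$. Using this for the agents before $k$, together with Step 1 and the Lipschitz bound, we obtain
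\[
\|Y_{k,t+H}\|\le\rho\|Y_{k,t}\|+C\Big(\sum_{0<\ell<k}\|Y_{\ell,t}\|+\varepsilon N_t+\bar\Xi\Big).
\]

\emph{Step 3: iteration.} A sweep has a positive probability that does not depend on $\varepsilon$. Fix $\delta>0$ with $\e(\rho+\delta)^2<1$. Let $U_t=\sum_{k\neq0}\chi^k\|Y_{k,t}\|$. Choosing first $\chi>0$ and then $\varepsilon$ small enough gives
\[
U_{t+H}\le(\rho+\delta)U_t+C\bar\Xi.
\]
The pairs $(\rho_j,\bar\Xi_j)$ of the blocks starting at $t=1+(j-1)H$ are i.i.d.\ and independent of $U_1$. Extend them to an i.i.d.\ sequence indexed by $j\in\mathbb{Z}$. Then
\[
U_{1+(j-1)H}\le U_1\prod_{1\le l<j}(\rho_l+\delta)+C\sum_{-\infty<l<j}\bar\Xi_l\prod_{l<l'<j}(\rho_{l'}+\delta).
\]
The second moments of the first term sum over $j$ to at most $C\,\e N_1^2$. The second term, also after adding $\bar\Xi_j$, is stationary and ergodic in $j$ with $L^2$ norm at most $C\varepsilon$. The lemma follows from \eqref{eq:block}.
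\end{proof}

\subsection{The Drift of the Hub}

Fix a time $i$ and omit it from the notation. Let $d_k=F(X_k)-F(X_0)\in\mathbb{R}^H$. By \eqref{eq:X}, the conditional drift of agent $k$ is, in $\mathbb{X}$,
\begin{equation}\label{eq:f}
f_k\triangleq\e[X_{k,i+1}-X_{k,i}\,|\,\mathcal{G}_i]=\sum_{\ell\ne k}a_{\ell k}\,\pi_\ell\,(d_\ell-d_k)-D_k.
\end{equation}
For a positive vector $\nu$ and $p=p(X_0)$, let $w^\nu$ be the probability vector proportional to $p(1-p)^\gamma/\nu$, and set
\[
Q^\nu u=u-\big((w^\nu)^\T u\big)\one.
\]
This map is well defined on $\mathbb{X}$. The functions $\log p_\theta(x)$ and $\log(1-p_\theta(x))$ are $1$-Lipschitz, so $w^\nu$ and $Q^\nu$ are bounded Lipschitz functions of $X_0$ on all of $\mathbb{X}$. The linear terms of \eqref{eq:F2} cancel in $(w^\nu)^\T(\nu d_k)$. Hence, for each fixed $\nu$ and every agent $k$ that is not a sensor,
\begin{equation}\label{eq:proj}
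\nu d_k=Q^\nu(\nu d_k)+O(N^2).
\end{equation}
Write $w=w^\sigma$ and $Q=Q^\sigma$.

\begin{lemma}\label{lem:drift}
There are linear functionals $c_k(x)$ on $\mathbb{X}$, bounded and Lipschitz in $x$ uniformly in $\varepsilon$, such that
\begin{equation}\label{eq:drift}
V(f_0)=\varepsilon^2\Psi(X_0)+\varepsilon\sum_{k\ne0}c_k(X_0)\,\eta_kf_k+\varepsilon\,O(N^2+\varepsilon^2),
\end{equation}
where
\begin{equation}
\Psi\triangleq-(1-w_{\tru})\Gamma+\frac1n\Big(\frac14-w_{\tru}\Gamma\Big).
\end{equation}
\end{lemma}
\begin{proof}
For $\mathbb{R}^H$-valued quantities, write $u\approx u'$ if
\[
u-u'=\sum_{k\ne0}C_k(X_0)\,\eta_kf_k+O(N^2+\varepsilon^2),
\]
where the linear maps $C_k(x):\mathbb{X}\to\mathbb{R}^H$ are bounded and Lipschitz in $x$, uniformly in $\varepsilon$. This relation is preserved by sums and by multiplication with bounded Lipschitz matrix functions of $X_0$. Terms of order $\varepsilon N$ are $\approx0$.

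\emph{Sensors.} For the sensor $k$ of $\theta$, \eqref{eq:f} reads $f_k=-\frac12\pi^1d_k-D^\star_\theta e_\theta+O(\varepsilon^3)$. Therefore
\begin{equation}\label{eq:sensor}
\varepsilon\,Q\big(\tfrac12\pi^1d_k\big)\approx-\varepsilon D^\star_\theta\,Qe_\theta.
\end{equation}
This step needs no linearization. All other agents have $D_k=O(\varepsilon^3)$.

\emph{Repeaters.} Here $f_k=-\frac12\pi^1d_k+O(\varepsilon^3)$. Applying $Q^{\pi^1}$ and \eqref{eq:proj} gives $d_k\approx0$.

\emph{The board.} Apply $Q$ to \eqref{eq:f} for $k=(0,m,j)$, and use \eqref{eq:proj} and \eqref{eq:sensor}. This gives $\sigma d_k\approx\varepsilon u_{0,m}$, where
\[
u_{0,m}\triangleq-\sum_{\theta\ne\tru}(m/n-b_\theta)^2\,Qe_\theta.
\]
Define the operator $Bu=Q(bu)$ on the range of $Q$. Since $\sum_j\alpha_j\pi^j=(\one-b)\sigma$ and $\sum_j\beta_j\pi^j=b\sigma$, the same argument shows by induction on $h$ that $\sigma d_k\approx\varepsilon u_{h,m}$ for $k=(h,m,j)$, where
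\[
u_{h,m}\triangleq(I-B)u_{h-1,m}+Bu_{h-1,m+1}.
\]

\emph{The hub.} By \eqref{eq:f}, $Qf_0/\varepsilon\approx\varepsilon u_{n,0}$. Since $V\circ Q=V$, it remains to show that $V(u_{n,0})=\Psi$.

The recursion gives $u_{n,0}=\sum_m\binom nmB^m(I-B)^{n-m}u_{0,m}$. The mean and variance of the binomial distribution give the polynomial identity
\[
\sum_{m=0}^n\binom nms^m(1-s)^{n-m}(m/n-b_\theta)^2=(s-b_\theta)^2+\frac1n\Big(\frac14-\big(s-\tfrac12\big)^2\Big).
\]
Substitute $B$ for $s$, and use $\sum_{\theta\ne\tru}Qe_\theta=-Qe_{\tru}$ and $b_{\tru}=\frac12$:
\begin{equation}\label{eq:top}
u_{n,0}=-\sum_{\theta\ne\tru}(B-b_\theta I)^2Qe_\theta+\frac1n\Big(\frac14I-(B-b_{\tru}I)^2\Big)Qe_{\tru}.
\end{equation}
For every $\theta\in\Theta$,
\[
(B-b_\theta I)Qe_\theta=Q\big((b-b_\theta\one)(e_\theta-w_\theta\one)\big)=-w_\theta\,Qb.
\]
Applying the operator once more and using \eqref{eq:V},
\[
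V\big((B-b_\theta I)^2Qe_\theta\big)=-w_\theta\,V\big((b-b_\theta\one)(b-(w^\T b)\one)\big)=w_\theta\Gamma.
\]
Since $V(Qe_{\tru})=1$, \eqref{eq:top} gives $V(u_{n,0})=\Psi$.
\end{proof}

We next bound $\Psi$. If $\gamma=0$ and $V(x)\le\bar V$, then
\[
p_{\tru}=e^{V(x)}p_{\theta_-}^{q_-}p_{\theta_+}^{q_+}\le e^{\bar V}\sum_{\theta\ne\tru}p_\theta.
\]
If $\gamma=1$, we use instead that $1-p_\theta\ge p_{\tru}$ for $\theta\ne\tru$, which gives, for \emph{every} $x$,
\[
p_{\tru}(1-p_{\tru})\le\sum_{\theta\ne\tru}p_\theta(1-p_\theta).
\]
In either case $1-w_{\tru}\ge c_0$. By \eqref{eq:n},
\begin{equation}\label{eq:neg}
\Psi(x)\le-2\kappa\qquad\text{if }\gamma=1,\text{ or if }\gamma=0\text{ and }V(x)\le\bar V.
\end{equation}

\subsection{The Infinite Horizon}

To remove the middle term of \eqref{eq:drift}, define
\begin{align*}
W_i&=V(X_{0,i})-\varepsilon\sum_{k\ne0}c_k(X_{0,i})Y_{k,i},\\
Z_i&=V(X_{0,i+1}-X_{0,i})-\varepsilon\sum_{k\ne0}c_k(X_{0,i})(Y_{k,i+1}-Y_{k,i}).
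\end{align*}
The Lipschitz property of $c_k$ and \eqref{eq:step} give $W_{i+1}-W_i=Z_i+O(\varepsilon\mathcal{E}_i)$. The conditional drift of $Y_k$ is $\eta_k(f_k-f_0)$, and $\|f_0\|=O(\varepsilon N_i+\varepsilon^3)$. Lemma~\ref{lem:drift} therefore yields
\[
\e[Z_i|\mathcal{G}_i]=\varepsilon^2\Psi(X_{0,i})+O(\varepsilon\mathcal{E}_i).
\]
Moreover, $|Z_i|\le C\varepsilon\sqrt{\mathcal{E}_i}+\|\lambda_{0,i+1}\|$, so $\e Z_i^2\le C\varepsilon^2\,\e\,\mathcal{E}_i$.

Let $M_t=\sum_{i\le t}(Z_i-\e[Z_i|\mathcal{G}_i])$. Sum the increments of $W$, and bound the two boundary terms using $N_1\le1+\mathcal{E}_1$ and $N_{t+1}\le1+\mathcal{E}_t$. For all $t\geq1$,
\begin{equation}\label{eq:master}
V(X_{0,t+1})\le V(X_{0,1})+C\varepsilon+M_t+\sum_{i\le t}\big(\varepsilon^2\Psi(X_{0,i})+C\varepsilon\mathcal{E}_i\big).
\end{equation}

\emph{Memory-aware filling.} For any positive initial beliefs, $\e N_1^2<\infty$. By Lemma~\ref{lem:track} and the ergodic theorem, $\limsup_t\frac1t\sum_{i\le t}\mathcal{E}_i\le C\varepsilon^2$ almost surely. The increments of $M$ are bounded in $L^2$, so $M_t/t\to0$. By \eqref{eq:neg} and \eqref{eq:master}, for small $\varepsilon$, almost surely
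\begin{equation}\label{eq:hub}
\limsup_tV(X_{0,t})/t\le-\kappa\varepsilon^2.
\end{equation}

\emph{Bootstrapping.} Now the initial beliefs are at least $c$, so $\e N_1^2\le C$. Each of the following four statements fails with probability at most $C\sqrt\varepsilon$.
\begin{enumerate}
\item $V(X_{0,1})\le\log(1/c)+1$. This follows from $\e\|\lambda_{0,1}\|^2\le4\varepsilon^6$.
\item $\sum_iR_i\le\varepsilon^{-1/2}$. This follows from Markov's inequality.
\item $\sum_{j\le t}S_j\le\varepsilon^{3/2}t$ for all $t$. This follows from the maximal ergodic inequality.
\item $|M_t|\le1+\varepsilon^{5/2}t$ for all $t$. By Chow's inequality, the probability of failure is at most
\[
\sum_i\frac{C(\varepsilon^4+\varepsilon^2\e R_i)}{(1+\varepsilon^{5/2}i)^2}\le C\varepsilon^{3/2}.
\]
\end{enumerate}
When all four hold and $\varepsilon$ is small, \eqref{eq:master} gives
\[
V(X_{0,t+1})\le\bar V+\varepsilon^2\sum_{i\le t}\big(\Psi(X_{0,i})+\kappa\big)\qquad\text{for all }t\ge0.
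\]
By \eqref{eq:neg} and induction on $t$, we get $V(X_{0,t+1})\le\bar V-\kappa\varepsilon^2t$ for all $t$. So \eqref{eq:hub} holds with probability at least $1-C\sqrt\varepsilon$.

\emph{From the hub to all agents.} In both cases, for every agent $k$,
\[
\log\mu_{k,i}(\tru)\le V(\log\mu_{k,i})=V(X_{k,i+1}-\lambda_{k,i+1})\le V(X_{0,i+1})+\sqrt{\mathcal{E}_i}/\varepsilon.
\]
Since $\sup_i\e\,\mathcal{E}_i<\infty$, we have $\sqrt{\mathcal{E}_i}/i\to0$ almost surely. Thus \eqref{eq:hub} implies \eqref{eq:extinct}. \hfill$\blacksquare$

\section{Auxiliary Results}\label{ap:aux}

\subsection{Stationary Increments}

\begin{lemma}\label{lem:stat}
Let $M_0$ and $M_1$ be real random variables with the same law, and suppose that $M_1-M_0$ is integrable. Then $\e(M_1-M_0)=0$. If in addition $\e[M_1-M_0|M_0]$ is constant, then $M_1=M_0$ almost surely.
\end{lemma}
\begin{proof}
For every $1$-Lipschitz $f$, we have $\e[f(M_1)-f(M_0)]=0$. Indeed, this holds for $f$ clipped to $[-R,R]$, and dominated convergence applies as $R\to\infty$. Taking $f(x)=x$ proves the first claim and shows that the constant in the second claim is zero. For $f(x)=\sqrt{1+x^2}$, the nonnegative variable $f(M_1)-f(M_0)-f'(M_0)(M_1-M_0)$ then has mean zero. Strict convexity gives $M_1=M_0$.
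\end{proof}

\subsection{Standard Results}

Besides basic martingale theory and Birkhoff's ergodic theorem, we used the following.
\begin{itemize}
\item \emph{Kingman's theorem} \cite{kingman}. If $(X_{s,t})$ is a stationary ergodic subadditive array with $\e|X_{0,t}|=O(t)$, then $X_{0,t}/t$ converges to a constant, almost surely and in $L^1$.
\item \emph{Ergodic decomposition} \cite{kallenberg}. Every invariant probability measure of a Markov chain on a Polish space is a mixture of ergodic ones.
\item \emph{Maximal ergodic inequality} \cite{kallenberg}. For a nonnegative stationary sequence and $a>0$, $\pr(\sup_t\frac1t\sum_{j\le t}S_j>a)\le\e S_1/a$.
\item \emph{Chow's inequality} \cite{chow}. For a square-integrable martingale with $M_0=0$ and positive nondecreasing $(a_t)$, $\pr(|M_t|\ge a_t\text{ for some }t)\le\sum_t\e(M_t-M_{t-1})^2/a_t^2$.
\end{itemize}

\end{document}
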